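\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\pl}{\mathrm{pl}_n}

\title{A phase transition at the percolation threshold in testing the uniformity of a random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$ nodes of a random geometric graph are drawn from a density $f$ on the $m$-dimensional torus, and two nodes are joined when their $L_\infty$ distance is at most a known radius $r_n$. How small a departure of $f$ from uniformity can be detected from the adjacency matrix alone? Let $nr_n^m\to\lambda\in(0,\infty)$, let $f$ lie in a H\"older ball of order $s>m/4$, and measure the departure in $L^2$. We prove that the minimax detection rate jumps at the critical intensity $\lambda_c$ of continuum percolation. For every $\lambda>\lambda_c$ the rate is $n^{-2s/(4s+m)}$, the same as when the node positions are observed. It is attained by a polynomial-time test that correlates degrees along long paths. For every $\lambda<\lambda_c$ the rate is $n^{-1/4}$, however large $s$ is. In this phase we also find the exact limit of the minimax risk and the asymptotic power envelope of all tests. The envelope depends on the alternative only through $\sqrt n\|f-1\|_2^2$, and a single test attains it against all local alternatives in the ball. The proof uses a cluster expansion in an algebra of convolution operators. The case $\lambda=\lambda_c$ is left open.
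\end{abstract}

\section{Introduction}

Network data record which pairs of objects interact. In many networks an interaction reflects closeness in some space, such as a physical region or a space of features, and the positions in that space are not recorded. The Random Geometric Graph (RGG) is the basic model for such data \cite{G61,P03,DC23}. Its nodes are sampled from a distribution $F$ on a metric space, and nearby nodes are linked. Statistical work on RGGs includes the detection of geometry \cite{BDER16,BB24} and the estimation of dimension \cite{ADL23}.

Much of this theory takes $F$ to be uniform, although nonuniform sampling describes some networks better \cite{PBGKL23}. Yuan \cite{Y25} therefore posed the problem of testing the uniformity of $F$ from the adjacency matrix. His statistic combines counts of paths with at most three edges, in the tradition of subgraph tests for networks \cite{GL17,JKL18}, and it does not use the radius. When the radius tends to zero and the average degree diverges, he showed that it is asymptotically normal under uniformity and consistent against each fixed continuous nonuniform density.

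When the positions are observed, the problem is classical. For densities of smoothness $s$ in dimension $m$, the smallest detectable $L^2$ distance from uniformity has order $n^{-2s/(4s+m)}$ \cite{I87,APS18}. Tests that build a geometric graph from observed positions are studied in \cite{ENS20}. It is natural to ask how much of this power survives when only the graph is seen, and which test makes the best use of the graph.

We answer these questions when the radius is known, $s>m/4$, and the average degree tends to any positive constant other than the percolation threshold.
\begin{itemize}
\item Above the threshold, hiding the positions costs only a constant factor. The rate $n^{-2s/(4s+m)}$ is attainable even if the giant component contains a tiny fraction of the nodes.
\item Below the threshold, the rate is $n^{-1/4}$. No test improves on it, even one that is told the alternative density. We determine the optimal asymptotic power, and we construct one test that achieves it against all local alternatives in the H\"older ball at once.
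\end{itemize}
The last property has no counterpart for observed positions, where a test can have substantial local power in only finitely many orthogonal directions \cite{J00}.

The closest work on the supercritical phase is by Dubin, Gorski and Michelen \cite{DGM26}. For uniform samples from a manifold, they prove that the rescaled giant component converges to the manifold, and they distinguish fixed nonisometric manifolds throughout that phase. We also use graph distance in the giant component as a substitute for latent distance, but our alternatives shrink with $n$. The exponent $1/4$ is familiar from tests based on spacings \cite{C61}, and a related cancellation occurs when independent observations are randomly permuted \cite{HN24}.

The main difficulty is the lower bound in the subcritical phase. The graph is then an unordered collection of components. These components are dependent, their number of shapes grows with $n$, and a test may use all of them, including shapes that occur only once. Central limit theorems for finitely many counts say nothing about such tests. We treat the law of the full vector of component counts as a convolution operator, in the spirit of Le Cam \cite{L60}, and restrict it to functions that are band-limited in the coordinates of the small components. On that space a cluster expansion \cite{KP86,FV17} converges at every subcritical intensity. It reduces the problem to one about independent copies of a small torus.

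Section 2 states the model and the hypotheses. Section 3 presents the tests and the main results. All proofs are in Section 4.

\vskip 5mm
\noindent
{\bf Notation:} $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $|E|$ for cardinality, $\vol(E)$ for volume and $\one$ for an indicator. $B(x,t)$ is the closed $L_\infty$ ball of radius $t$, and $\osc_t g(x)=\sup_{y\in B(x,t)}|g(y)-g(x)|$. The $L^p$ norm of a function or random variable is $\|\cdot\|_p$. Total variation distance is $d_{TV}$, and $\Rightarrow$ denotes convergence in distribution. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Model and hypotheses}

We use the model of \cite{Y25}.

\begin{Definition}
Let $\T=\R^m/\mathbb Z^m$ carry the $L_\infty$ distance $d$. Let $r_n\in(0,1/2)$, and let $X_1,\dots,X_n$ be independent with density $f$ on $\T$. The random geometric graph $\mathcal G_{n,m}(r_n,f)$ has adjacency matrix
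\[A_{ij}=\one[d(X_i,X_j)\le r_n]\quad(i\ne j),\qquad A_{ii}=0.\]
\end{Definition}

Only $A$ is observed. The dimension $m\ge1$ is fixed, $r_n$ is known, and
\[nr_n^m\to\lambda .\]
We assume $0<\lambda<\infty$ unless stated otherwise. Under uniformity the expected degree tends to $2^m\lambda$. We write $\E_f$ for expectation under $f$, and $\E_0$ when $f\equiv1$.

Take a Poisson process of intensity $u$ on $\R^m$ and join points at $L_\infty$ distance at most one. The percolation threshold $\lambda_c$ is the infimum of those $u$ for which this graph has an infinite component. It is positive and finite for $m\ge2$, and infinite for $m=1$ \cite{P03}.

For $s,M>0$, let $\mathcal H(s,M)$ be the set of densities on $\T$ with $\|f-1\|_{C^s}\le M$. The norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$, and the H\"older constants of the highest ones with exponent $s-\lceil s\rceil+1$. We test
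\[H_0:f\equiv1,\hskip 1.5cm H_1:f\in\mathcal H(s,M),\ \ \|f-1\|_2\ge\epsilon .\]
A test is a function $\varphi(A)\in[0,1]$, the probability of rejecting $H_0$. The minimax risk is
\[\mathcal R_n(\epsilon)=\inf_\varphi\Big\{\E_0\varphi+\sup_{f\in\mathcal H(s,M),\ \|f-1\|_2\ge\epsilon}\E_f(1-\varphi)\Big\}.\]
We assume $s>m/4$ throughout. This is exactly the range in which $n^{-2s/(4s+m)}=o(n^{-1/4})$.

\section{The proposed uniformity tests}

We first define the constant that governs the subcritical phase. For a finite set $D$ of points, let $D^+=\bigcup_{x\in D}B(x,1)$, and let $G(D)$ be the graph joining its points at distance at most one. For a connected graph $T$ with $|T|=k$ nodes, put
\begin{equation}\label{pT}
p_T(u)=\frac{u^k}{k!}\int \one[G(D)\cong T]\,e^{-u\,\vol(D^+)}\,dx_2\cdots dx_k,\qquad D=\{0,x_2,\dots,x_k\}.
\end{equation}
This is the mean number of components isomorphic to $T$ per unit volume at intensity $u$. An isomorphism class with $p_T>0$ is called a \emph{type}. Let $N_T$ be the number of components of type $T$ in a graph.

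For weights $\theta$ supported on the types with at most $k$ nodes, set
\[S_\theta=\sum_T\theta(T)N_T,\qquad \mu_u(\theta)=\frac12\sum_T\theta(T)p_T''(u).\]
Let $\sigma_u^2(\theta)$ be the variance of $S_\theta$ per unit volume, for a Poisson process of intensity $u$ on a torus of side at least $10k$. It does not depend on the side, and it is positive for $\theta\neq0$ (Section \ref{secvar}). Define
\begin{equation}\label{gammak}
\gamma_k(u)=u^{3/2}\max_{\theta\ne0}\frac{\mu_u(\theta)}{\sigma_u(\theta)},\qquad \gamma(u)=\lim_{k\to\infty}\gamma_k(u),
\end{equation}
where the maximum is over these weights. The sequence $\gamma_k(u)$ is nondecreasing.

\begin{Proposition}\label{propgamma}
The function $\gamma$ is finite, positive and continuous on $(0,\lambda_c)$. On each compact subinterval, $\gamma-\gamma_k\le Ce^{-ck}$.
\end{Proposition}

Our main result is the following.

\begin{Theorem}\label{main}
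Let $s>m/4$, $M>0$ and $nr_n^m\to\lambda$.
\begin{enumerate}
\item[(i)] If $0<\lambda<\lambda_c$, then for every $t>0$,
\[\mathcal R_n(tn^{-1/4})\to2\Phi\big(-\gamma(\lambda)t^2/2\big).\]
\item[(ii)] If $\lambda_c<\lambda<\infty$, then
\[\lim_{t\to0}\liminf_{n\to\infty}\mathcal R_n\big(tn^{-\frac{2s}{4s+m}}\big)=1,\qquad \lim_{t\to\infty}\limsup_{n\to\infty}\mathcal R_n\big(tn^{-\frac{2s}{4s+m}}\big)=0 .\]
The same holds when $m\geq 2$, $\lambda=\infty$ and $r_n=o(n^{-2/(4s+m)})$.
\end{enumerate}
\end{Theorem}

The two phases call for different tests. For $\lambda<\lambda_c$, the {\bf component test} of order $k$ is defined as follows. Let $\theta_k$ attain the maximum in (\ref{gammak}) at $u=\lambda$. Draw an independent Poisson number $n'$ with mean $n-n^{2/3}$, and accept $H_0$ if $n'>n$. Otherwise compute $S_{\theta_k}$ on the graph induced by the first $n'$ nodes, and reject $H_0$ if
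\[\frac{S_{\theta_k}-r_n^{-m}\sum_T\theta_k(T)\,p_T\big((n-n^{2/3})r_n^m\big)}{r_n^{-m/2}\sigma_\lambda(\theta_k)}>z_\alpha .\]

\begin{Theorem}\label{envelope}
Let $0<\lambda<\lambda_c$, $s>m/4$ and $\alpha\in(0,1)$. Suppose that $f_n\in\mathcal H(s,M)$ and $\sqrt n\|f_n-1\|_2^2\to\Delta\in[0,\infty)$.
\begin{enumerate}
\item[(i)] Every sequence of tests with $\limsup\E_0\varphi_n\le\alpha$ satisfies
\[\limsup_{n\to\infty}\E_{f_n}\varphi_n\le\Phi\big(\gamma(\lambda)\Delta-z_\alpha\big).\]
\item[(ii)] The component test of order $k$ has asymptotic level $\alpha$, and its power tends to $\Phi(\gamma_k(\lambda)\Delta-z_\alpha)$. There are orders $k_n\to\infty$, not depending on $(f_n)$ or $\Delta$, for which the level tends to $\alpha$ and the power tends to $\Phi(\gamma(\lambda)\Delta-z_\alpha)$.
\end{enumerate}
\end{Theorem}

Part (i) covers the likelihood ratio test of $f\equiv1$ against $f_n$. Thus knowing the shape of the alternative gives no asymptotic advantage below the threshold.

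Above the threshold, paths in the giant component identify many pairs of nodes whose distance is small compared with the scale on which $f$ varies. Under $H_1$ the degrees of such nodes tend to deviate in the same direction. The {\bf path test} in Table \ref{alg} measures this effect. It uses separate nodes for the paths and for the degrees, which makes its statistic exactly centered under Poisson sampling. Breadth-first search computes it in polynomial time.

\begin{table}[h]
\centering
\begin{tabular}{p{0.92\textwidth}}
\hline
\textit{Input:} $A$, $r_n$, a path length $K\ge1$, a fraction $\beta\in(0,1/3)$ and a constant $C_0$.\\
1. Take disjoint sets of nodes $V_0,V_1,V_2$, chosen independently of $A$, whose sizes are independent Poisson variables with means $(1-3\beta)n$, $\beta n$, $\beta n$. Accept $H_0$ if the sizes add up to more than $n$.\\
2. For $i\in V_1\cup V_2$, let $D_i$ be the number of neighbors of $i$ in its own set. Put $d_n=\beta n(2r_n)^m$.\\
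3. Let $W_{ij}$ indicate that $i$ and $j$ are joined by a path of at most $K$ edges with all interior nodes in $V_0$. Compute
\[U_K=\sum_{i\in V_1}\sum_{j\in V_2}W_{ij}\Big(\frac{D_i}{d_n}-1\Big)\Big(\frac{D_j}{d_n}-1\Big).\]
4. Reject $H_0$ if $U_K>C_0\,n(Kr_n)^{m/2}$.\\
\hline
\end{tabular}
\caption{Algorithm 1: The path test of length $K$.}\label{alg}
\end{table}

\begin{Theorem}\label{path}
Let $s>m/4$, $\alpha\in(0,1)$ and $0<\lambda\le\infty$. If $\lambda=\infty$, assume $r_n=o(n^{-2/(4s+m)})$. There are constants $C_0,C_1$ such that the following holds for large $n$, uniformly in $f\in\mathcal H(s,M)$.
\begin{enumerate}
\item[(i)] The path test of length one has level at most $\alpha$. Its power is at least $1-\alpha$ when $\|f-1\|_2\ge C_1\max\{r_n^s,n^{-1/2}r_n^{-m/4}\}$. For $\lambda<\infty$ this maximum has order $n^{-1/4}$.
\item[(ii)] Suppose $(1-3\beta)\lambda>\lambda_c$, and let $K_n=\lceil n^{-2/(4s+m)}/r_n\rceil$. Reject $H_0$ when the path test of length one or of length $K_n$ does. This test has level at most $\alpha$. Its power is at least $1-\alpha$ when $\|f-1\|_2\ge C_1n^{-2s/(4s+m)}$.
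\end{enumerate}
\end{Theorem}

For $\lambda<\infty$ the length $K_n$ is a positive power of $n$. The next bound explains why counts of small subgraphs do not reveal the transition.

\begin{Proposition}\label{local}
Let $0<\lambda<\infty$, and let the number of nodes be Poisson with mean $n$. Let $S$ be a finite linear combination of counts of connected subgraphs of diameter at most $K$. If $nK^m\|f-1\|_\infty^4\le1$, then
\[(\E_fS-\E_0S)^2\le C\,nK^m\|f-1\|_\infty^4\,\Var_0(S),\]
where $C$ does not depend on $S$, $K$ or $f$.
\end{Proposition}

If $\|f-1\|_\infty=O(n^{-2s/(4s+m)})$ and $K=o(K_n)$, the mean of such a statistic therefore moves by a vanishing fraction of its standard deviation.

\subsection{An example}

Let $m\ge2$ and $f_n(x)=1+a_n\cos(2\pi x_1)$ with $a_n\to0$, so that $\|f_n-1\|_2^2=a_n^2/2$. If $\lambda<\lambda_c$ and $a_n=an^{-1/4}$, the best limiting power at level $\alpha$ is $\Phi(\gamma(\lambda)a^2/2-z_\alpha)$. For $a_n=o(n^{-1/4})$ every test is asymptotically powerless.

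If $\lambda>\lambda_c$, we may apply Theorem \ref{path} with $s$ as large as we like. Hence $a_n=n^{-b}$ is detectable for every $b<1/2$. For $1/4<b<1/2$, the total variation distance between the null and alternative laws of $A$ tends to zero for every $\lambda<\lambda_c$, and to one for every finite $\lambda>\lambda_c$.

\section{Proofs of the main results}

\subsection{Preliminaries}

In Sections 4.1--4.4, $\eta$ is a Poisson process on $\R^m$ or on a torus $\T_L=\R^m/L\mathbb Z^m$, and points at distance at most one are joined. We write $\mathbf E_\rho$ for expectation when the intensity function is $\rho$. We use three known facts.

\begin{itemize}
\item[(P1)] Let $\bar\lambda<\lambda_c$. At intensity $\bar\lambda$, the component of an added point has at least $k$ points with probability at most $Ce^{-ck}$. See \cite[Section 10.1]{P03}; for $m=1$ this follows from the independence of the gaps. The event is increasing and local. So the bound also holds for every $\rho\le\bar\lambda$, and on every torus of side greater than $2k+2$.
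\item[(P2)] At a constant intensity above $\lambda_c$ there is a unique infinite component. With probability at least $1-Ce^{-ct}$, the graph induced on $[-t,t]^m$ has exactly one component of $L_\infty$ diameter greater than $t/4$, and its diameter is at least $t$. See \cite{PP96} and \cite[Theorem 9.19 and Proposition 10.13]{P03}.
\item[(P3)] By the Mecke formula \cite[Theorem 4.4]{LP17}, components with $k$ points occur at a connected set $D=\{x_1,\dots,x_k\}$ with intensity $\frac1{k!}\prod_i\rho(x_i)\exp(-\int_{D^+}\rho)$. Given that $D$ is a component, the other points form a Poisson process with intensity $\rho$ restricted to the complement of $D^+$.
\end{itemize}

\begin{Lemma}\label{osc}
Let $\|g\|_{C^s}\le M$ on $\T$. For $h>0$ and $1\le b\le1/(2h)$,
\[\|\osc_hg\|_2\le C\big(b^{-1}\|g\|_2+(bh)^s\big),\qquad \|g\|_\infty\le C\|g\|_2^{c},\]
with constants depending only on $m,s,M$.
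\end{Lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $\lceil s\rceil-1$. On $B=B(x,bh)$ we have $|g-P|\le C(bh)^s$. All norms on polynomials of this degree are equivalent, so $\sup_B|\nabla P|\le C(bh)^{-1}(\vol(B)^{-1}\int_BP^2)^{1/2}$. Hence
\[\osc_hg(x)\le Cb^{-1}\Big(\vol(B)^{-1}\int_Bg^2\Big)^{1/2}+C(bh)^s .\]
Squaring and integrating in $x$ gives the first bound. For the second, note that $|g|\ge\|g\|_\infty/2$ on a ball of radius $c\|g\|_\infty^{1/\min(s,1)}$.
\end{proof}

The next lemma extracts a sum of independent Bernoulli variables from a component count. This is a standard device for local limit theorems; see \cite{PP11} for its use in stochastic geometry.

\begin{Lemma}\label{slots}
Let $T$ be a type with $k$ nodes. Let $\rho$ and $u$ lie between two fixed positive constants, and consider a torus of volume $v$ and side at least $10k$. Put $q_k=\exp(-Ck^{m+1})$ with $C$ large. Then $p_T(u)\ge q_k$. Moreover, there is a $\sigma$-field given which
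\begin{itemize}
\item every $N_{T'}$ with $T'\ne T$ is constant, and
\item $N_T$ is a constant plus a sum of $\nu$ independent Bernoulli variables with parameters in $[q_k,1-q_k]$.
\end{itemize}
The number $\nu$ is itself a sum of independent Bernoulli variables, with mean at least $q_kv$.
\end{Lemma}

\begin{proof}
Outside a null set, $G(\{0,x_2,\dots,x_k\})$ is determined by the integer parts of all coordinates and by the order of the fractional parts along each axis. Each cell of this partition has volume $((k-1)!)^{-m}$. So the domain of integration in (\ref{pT}) has at least this volume. As $\vol(D^+)\le2^mk$, the bound on $p_T$ follows.

Choose at least $cvk^{-m}$ disjoint cubes of side $2k+2$. Call a cube \emph{marked} if its points form a copy of $T$ and are all at distance greater than one from its complement. A copy with a point in the central unit cube satisfies the distance condition. Hence each cube is marked with probability at least $\exp(-Ck^{m+1})$, and it is empty with at least this probability. Condition on the set of cubes that are empty or marked, and on all points outside those cubes. Let $\nu$ be their number. Their states remain independent, and each marked one contributes a single component of type $T$. Enlarging $C$ completes the proof.
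\end{proof}

\subsection{Proof of Proposition \ref{propgamma}}\label{secvar}

Put $\|\theta\|_u^2=\sum_T\theta(T)^2p_T(u)$.

\begin{Lemma}\label{variance}
For all finitely supported $\theta$, we have $c\|\theta\|_u\le\sigma_u(\theta)\le C\|\theta\|_u$. The constants are uniform for $u$ in a compact subinterval of $(0,\lambda_c)$.
\end{Lemma}

\begin{proof}
Work on a large torus of volume $v$. Let $\theta^{j}$ be the restriction of $\theta$ to types with $j$ nodes. Call two sets $D,D'$ \emph{near} if $D^+\cap D'^+\ne\emptyset$. By (P3), the intensity of pairs of distinct components that are not near is the product of their intensities. Therefore
\[\Cov(S_{\theta^i},S_{\theta^j})=v\one[i=j]\|\theta^i\|_u^2+\Sigma_1-\Sigma_2 .\]
Here $\Sigma_1$ is the expected sum of $\theta^i(D)\theta^j(D')$ over near pairs of distinct components of $\eta$. The term $\Sigma_2$ is the same with $D'$ taken from an independent copy of $\eta$. In particular, the covariance per unit volume does not depend on the side.

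Fix a component $D$ with $i$ points. In either sum, (P3) and (P1) bound the expected number of near components with $j$ points by $Cie^{-cj}$. The same holds with $i$ and $j$ exchanged. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{cov}
\Big|v^{-1}\Cov(S_{\theta^i},S_{\theta^j})-\one[i=j]\|\theta^i\|_u^2\Big|\le Ce^{-c(i+j)}\|\theta^i\|_u\|\theta^j\|_u .
\end{equation}
This proves the upper bound. It also gives a fixed $k$ such that $\sigma_u(\theta^{>k})\ge\frac12\|\theta^{>k}\|_u$ for all $\theta$, where $\theta^{>k}=\sum_{j>k}\theta^j$.

Conditioning as in Lemma \ref{slots} shows that $\sigma_u^2(\theta)\ge\frac12q_{|T|}^2\theta(T)^2$ for each $T$. Only finitely many types have at most $k$ nodes, so $\|\theta^{\le k}\|_u\le C\sigma_u(\theta)$. Finally,
\[\|\theta^{>k}\|_u\le2\sigma_u(\theta^{>k})\le2\sigma_u(\theta)+C\|\theta^{\le k}\|_u\le C\sigma_u(\theta).\qedhere\]
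\end{proof}

Differentiating (\ref{pT}) gives $|p_T'|+|p_T''|\le C|T|^2p_T$. By (P1) and Cauchy--Schwarz,
\[|\mu_u(\theta^{>k})|\le Ce^{-ck}\|\theta\|_u\le Ce^{-ck}\sigma_u(\theta)\qquad(k\ge0).\]
Taking $k=0$ shows that $\gamma$ is bounded on compact subintervals. By (\ref{cov}) and Lemma \ref{variance}, $\sigma_u^2(\theta^{\le k})\le(1+Ce^{-ck})\sigma_u^2(\theta)$. These two bounds give $\gamma-\gamma_k\le Ce^{-ck}$. Each $\gamma_k$ is continuous, so $\gamma$ is continuous.

If $e(T)$ is the number of edges of $T$, then $\sum_Te(T)p_T(u)=2^{m-1}u^2$ for $u<\lambda_c$. The bounds above allow us to differentiate twice term by term. So some $p_T''(u)$ is nonzero, and $\gamma(u)>0$. \qed

\subsection{The law of the component counts}

In this subsection we make the assumptions of Theorem \ref{envelope}. Let the number of nodes be Poisson with mean $n\pm n^{2/3}$, and dilate the torus by $L=1/r_n$. The nodes become a Poisson process on $\T_L$ with intensity
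\[\rho=u+\psi,\qquad u=(n\pm n^{2/3})r_n^m\to\lambda,\qquad \psi(x)=u\big(f_n(r_nx)-1\big).\]
Set
\[R=\lceil(\log n)^2\rceil,\qquad \ell=6R^2,\qquad k_0=\lceil(\log\log n)^2\rceil,\qquad w=n^{1/3},\qquad \delta=u^2\|f_n-1\|_2^2 .\]
We write $\pl$ for any quantity bounded by a fixed power of $\log n$. We write $\varepsilon_n$ for any quantity that is $O((\log n)^{-a})$ for every $a$. For instance, $e^{-ck_0}=\varepsilon_n$ and $\pl\varepsilon_n=\varepsilon_n$.

We have $\int\psi=0$, $\|\psi\|_2^2=L^m\delta=O(\sqrt n)$ and $L^m\delta^2\to\lambda^3\Delta^2$. Apply Lemma \ref{osc} with $h=3\ell r_n$ and with $b$ a small power of $n$. Since $s/m>1/4$, we obtain
\begin{equation}\label{psi}
\|\psi\|_\infty\le Cn^{-c},\qquad \|\osc_{3\ell}\psi\|_2^2\le Cn^{1/2-c}.
\end{equation}
Fix $\bar\lambda\in(\lambda,\lambda_c)$. For large $n$, both $u$ and $\rho$ lie between $\lambda/2$ and $\bar\lambda$.

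\subsubsection*{An algebra of operators}

Let $N=(N_T)_{|T|\le R}$, a random element of a lattice $\mathcal Z$ with one integer coordinate for each type with at most $R$ nodes. Call $T$ \emph{small} if $|T|\le k_0$. There are at most $2^{k_0^2}=n^{o(1)}$ small types.

Let $\mathcal B$ be the closed subspace of $\ell^1(\mathcal Z)$ consisting of functions whose Fourier transform is supported where $|\omega_T|\le1/w$ for every small $T$. No condition is placed on the other coordinates. The unit shift $\tau_T$ in coordinate $T$ is an isometry of $\mathcal B$. These shifts and the identity $I$ generate a commutative Banach algebra, with the operator norm $\|\cdot\|$ on $\mathcal B$. Put
\[\tau(\eta)=\prod_{|T|\le R}\tau_T^{N_T(\eta)},\qquad Z_\rho=\mathbf E_\rho\,\tau(\eta),\qquad Z_\rho^x=\mathbf E_\rho\,\tau(\eta\cup\{x\}).\]
Thus $Z_\rho$ is convolution with the law of $N$. All three operators have norm at most one.

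\begin{Lemma}\label{band}
For small $T$ we have $\|\tau_T-I\|\le C/w$. There is a random vector $\zeta$, independent of $\eta$, whose mass function $\pi$ lies in $\mathcal B$ and for which $d_{TV}(N,N+\zeta)\to0$ under both intensities $u$ and $\rho$ on $\T_L$.
\end{Lemma}

\begin{proof}
Take a Schwartz function $\pi_1$ on $\R$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. By Poisson summation, convolution in coordinate $T$ with the sequence $w^{-1}\pi_1(j/w)$ fixes each element of $\mathcal B$. The differences of this sequence have $\ell^1$ norm at most $\|\pi_1'\|_1/w$. This proves the first claim.

Next take a Schwartz probability density $\pi_0$ whose Fourier transform is supported in $[-1,1]$. Let the small coordinates of $\zeta$ be independent with mass function $w^{-1}\pi_0(j/w)$, and let the others be zero. Poisson summation shows that this is a probability law and that $\pi\in\mathcal B$. Also $\E|\zeta_T|\le Cw$.

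A sum of independent Bernoulli variables is unimodal. Its total variation distance from its unit shift is therefore its largest atom, which is at most $C$ divided by its standard deviation. Since $q_{k_0}=n^{-o(1)}$, Lemma \ref{slots} and Chebyshev's inequality for $\nu$ show that a unit shift of one small coordinate changes the law of $N$ by at most $n^{-1/2+o(1)}$. By the triangle inequality, $d_{TV}(N,N+\zeta)\le wn^{-1/2+o(1)}\to0$.
\end{proof}

\begin{Lemma}\label{locality}
Let $n$ be large, and let $0\le\varrho\le\bar\lambda$ be any intensity on a torus of side at least $4\ell$. Then $Z_\varrho$ is invertible, and $a_\varrho(x)=Z_\varrho^xZ_\varrho^{-1}$ satisfies
\[\|a_\varrho(x)\|\le C,\qquad \big\|a_\varrho(x)-a_{\varrho\one_{B(x,\ell)}}(x)\big\|\le Ce^{-R}.\]
\end{Lemma}

\begin{proof}
Divide the torus into a grid of congruent cubic blocks with side in $[3R,6R]$, and order the blocks. Assign each component with at most $R$ points to the first block that it meets. Let $I+Y_B$ be the product of the shifts of the components assigned to block $B$. Then $\tau=\prod_B(I+Y_B)$ and $\|Y_B\|\le2$. The operator $Y_B$ depends only on the points within distance $R$ of $B$. So families of blocks that do not touch each other are independent. By (P1) and Lemma \ref{band},
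\[\mathbf E_\varrho\|Y_B\|\le CR^m(e^{-ck_0}+w^{-1})=\varepsilon_n .\]
The same is true when $x$ is added to $\eta$.

Call a nonempty set $\Gamma$ of blocks a polymer if it is connected under touching, and put $z(\Gamma)=\mathbf E_\varrho\prod_{B\in\Gamma}Y_B$. A polymer contains at least $3^{-m}|\Gamma|$ pairwise nontouching blocks. Hence
\[\|z(\Gamma)\|\le\big(2\varepsilon_n^{3^{-m}}\big)^{|\Gamma|}.\]
Expanding the product gives $Z_\varrho=\sum\prod_i z(\Gamma_i)$, summed over all families of pairwise nontouching polymers.

We use the convergence theorem for cluster expansions (\cite{KP86}; \cite[Theorem 5.4]{FV17}, applied with $a(\Gamma)=|\Gamma|$). Regard the $z(\Gamma)$ as formal commuting variables. The logarithm $V$ of the sum above is a power series in which $z(\Gamma_1)\cdots z(\Gamma_j)$ appears only if $\bigcup_i\Gamma_i$ is connected. There is $\kappa=\kappa(m)>0$ such that, at $z(\Gamma)=\kappa^{|\Gamma|}$, the absolute values of the terms involving any given block add up to at most one. The hypothesis of that theorem holds for small $\kappa$ because at most $C^j$ polymers of size $j$ contain a given block.

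For large $n$ we have $\|z(\Gamma)\|\le(\kappa/e)^{|\Gamma|}$. The series then converges absolutely in our commutative algebra, so the formal identity gives $Z_\varrho=e^V$. Likewise $Z_\varrho^x=e^{V^x}$. Adding $x$ changes $Y_B$ only for the at most $2^m$ blocks within distance $R$ of $x$. Only terms involving these blocks contribute to $V^x-V$, so $\|V^x-V\|\le C$. Among them, the terms with $\sum_i|\Gamma_i|\ge R$ have total norm at most $Ce^{-R}$. The remaining terms depend on $\varrho$ only inside $B(x,\ell)$. Since $a_\varrho(x)=e^{V^x-V}$, both claims follow.
\end{proof}

The operator $a_{\varrho\one_{B(x,\ell)}}(x)$ depends only on the function $\varrho(x+\cdot)$ on $B(0,\ell)$, and not on the torus. So the lemma also compares different tori.

Let $\varrho_t=(1-t)\varrho_0+t\varrho_1$, with $\varrho_0,\varrho_1$ as in the lemma. Differentiating the series that defines a Poisson expectation gives $\frac{d}{dt}Z_{\varrho_t}=\int(\varrho_1-\varrho_0)(x)(Z_{\varrho_t}^x-Z_{\varrho_t})\,dx$. Since the algebra is commutative,
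\begin{equation}\label{ode}
Z_{\varrho_1}=Z_{\varrho_0}\exp\Big(\int_0^1\!\!\int(\varrho_1-\varrho_0)(x)\big(a_{\varrho_t}(x)-I\big)\,dx\,dt\Big).
\end{equation}

\subsubsection*{Independent small tori}

Choose a torus $\T'$ with side in $[4\ell,5\ell]$ and volume $v$ such that $J=L^m/v$ is an even integer. For the rest of this subsection, $\eta$, $\mathbf E$ and $L^p$ norms of random variables refer to the Poisson process of intensity $u$ on $\T'$. Put $Q=\mathbf E\tau$.

Let $\Omega$ be the event that every component of $\eta$ has at most $k_0$ points. By (P1), $\Omega^c$ has probability $\varepsilon_n$. On $\Omega$ we have $\|\tau-I\|\le C|\eta|/w$. Thus $\mathbf E\|\tau-I\|^2=\varepsilon_n$, and in particular $\|Q^{-1}\|\le2$.

For a centered real random variable $G=G(\eta)$ and an operator $X$ in the algebra, define
\[\langle G\rangle=\mathbf E[G\tau]\,Q^{-1},\qquad \|X\|_*=\sup_{j\ge0}\sqrt{j+1}\,\|XQ^j\| .\]
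The functional $\|\cdot\|_*$ obeys the triangle inequality, and $\|XY\|_*\le\|X\|_*\|Y\|$.

\begin{Lemma}\label{ideal}
We have $\|\langle G\rangle\|\le\varepsilon_n\|G\|_2$ and $\|\langle G\rangle\|_*\le2\|G\|_2$. For every $j\ge1$,
\[\|(e^X-I)Q^j\|\le\sum_{k\ge1}\frac{k^{k/2}}{k!}\Big(\frac{\|X\|_*}{\sqrt j}\Big)^k .\]
\end{Lemma}

\begin{proof}
The first bound follows from $\mathbf E[G\tau]=\mathbf E[G(\tau-I)]$. For independent copies $\eta_1,\dots,\eta_j$, commutativity gives
\[\langle G\rangle Q^j=\mathbf E\Big[\frac1j\sum_{i=1}^jG(\eta_i)\ \tau(\eta_1)\cdots\tau(\eta_j)\Big].\]
Its norm is at most $\|G\|_2/\sqrt j$, which proves the second bound. The third follows from $\|X^kQ^j\|\le\|XQ^{\lfloor j/k\rfloor}\|^k\le(\|X\|_*\sqrt{k/j})^k$.
\end{proof}

The next proposition is the core of the lower bound. It replaces the perturbation $\psi$, whose typical size is $\sqrt\delta$, by a change of measure of size $\delta$ on each small torus.

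\begin{Proposition}\label{compare}
There is a centered random variable $\xi^*=\xi^*(\eta)$ such that
\[\limsup_{n\to\infty}J\delta^2\|\xi^*\|_2^2\le\gamma(\lambda)^2\Delta^2,\qquad \|\xi^*\|_4\le n^{o(1)},\]
and such that the operators $Z_u$ and $Z_\rho$ of the large torus $\T_L$ satisfy
\[\|Z_u-Q^J\|\to0,\qquad \Big\|Z_\rho-\big(\mathbf E[(1+\delta\xi^*)\tau]\big)^J\Big\|\to0 .\]
\end{Proposition}

\begin{proof}
Below, $o(1)$ in an operator identity denotes a term whose norm $\|\cdot\|$ tends to zero. We write $a'$ for the operator of Lemma \ref{locality} on $\T'$.

\medskip
\noindent\emph{Step 1: the null law.} Apply (\ref{ode}) from intensity $0$ to intensity $u$ on both tori. By Lemma \ref{locality} the two integrands differ by $O(e^{-R})$, and by translation invariance they do not depend on $x$. Since $Jv=L^m$ and $L^me^{-R}\to0$,
\begin{equation}\label{null}
Z_u=Q^Je^{o(1)} .
\end{equation}

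\medskip
\noindent\emph{Step 2: the second-order score.} For a function $\chi$ on $\T'$ with $\|\chi\|_\infty\le1/v$, define
\[\Lambda_\chi(\eta)=e^{-\int\chi}\prod_{y\in\eta}\Big(1+\frac{\chi(y)}u\Big),\qquad H_\chi(\eta)=\frac1{uv}\sum_{y\in\eta}\Lambda_{\chi(\cdot-y)}(\eta\setminus\{y\}),\qquad G_\chi=H_\chi-\Lambda_\chi .\]
Here $\Lambda_\chi$ is the likelihood ratio of intensity $u+\chi$ to intensity $u$. The operator $\tau(\eta)$ is unchanged when $\eta$ is translated. Averaging over translations and using the Mecke formula gives $\mathbf E_{u+\chi}\tau(\eta\cup\{0\})=\mathbf E[H_\chi\tau]$, and likewise $\mathbf EH_\chi=1$. So $G_\chi$ is centered, and
\begin{equation}\label{ratio}
a'_{u+\chi}(0)-I=\langle G_\chi\rangle\big(I+\langle\Lambda_\chi-1\rangle\big)^{-1}.
\end{equation}

For two such functions $\chi,\chi'$, differentiation along the segment between them gives
\[|\Lambda_\chi-\Lambda_{\chi'}|\le C(v+|\eta|)(1+C/v)^{|\eta|}\|\chi-\chi'\|_\infty .\]
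Since $|\eta|$ is Poisson with mean $uv$, it follows that $\|G_\chi\|_2\le \pl$ and
\[\|\Lambda_\chi-\Lambda_{\chi'}\|_2+\|G_\chi-G_{\chi'}\|_2\le\pl\|\chi-\chi'\|_\infty .\]
For a constant $b$ we have $\Lambda_b=e^{-bv}(1+b/u)^{|\eta|}$ and $G_b=v^{-1}\partial_b\Lambda_b$. Put
\[\xi=\tfrac12\,\partial_b^2\Lambda_b\big|_{b=0}.\]
This variable is centered, with $\|\xi\|_4\le\pl$. Taylor's formula gives $\|G_b-G_0-2b\xi/v\|_2\le\pl b^2$ for $|b|\le 1/v$.

Identify $\T'$ with a cube centered at the origin, and set $\psi_x(y)=\psi(x+y)$ on it. Then $\|\psi_x-\psi(x)\|_\infty\le\osc_{3\ell}\psi(x)$, and $\|\psi_x\|_\infty\le1/v$ by (\ref{psi}). The right side of (\ref{ratio}) equals
\[\langle G_\chi\rangle-\langle G_\chi\rangle\langle\Lambda_\chi-1\rangle\big(I+\langle\Lambda_\chi-1\rangle\big)^{-1}.\]
In the second term, apply the first bound of Lemma \ref{ideal} to $\langle G_\chi\rangle$ and the second bound to $\langle\Lambda_\chi-1\rangle$. The inverse has norm at most two. So this term has $\|\cdot\|_*$ at most $\varepsilon_n\|\chi\|_\infty$. Taking $\chi=t\psi_x$ with $0\le t\le1$, we obtain
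\[\Big\|a'_{u+t\psi_x}(0)-I-\langle G_0\rangle-\frac{2t\psi(x)}v\langle\xi\rangle\Big\|_*\le\varepsilon_n|\psi(x)|+\pl\,\osc_{3\ell}\psi(x).\]

Now apply (\ref{ode}) on $\T_L$ from $u$ to $\rho$. By Lemma \ref{locality}, replacing $a_{u+t\psi}(x)$ with $a'_{u+t\psi_x}(0)$ changes the exponent by $o(1)$. The term $\langle G_0\rangle$ drops out because $\int\psi=0$. Also $\|\psi\|_2^2/v=J\delta$. By (\ref{psi}), Cauchy--Schwarz and (\ref{null}),
\begin{equation}\label{step2}
Z_\rho=Q^J\exp\big(J\delta\langle\xi\rangle+X_1+o(1)\big),\qquad \|X_1\|_*\le\varepsilon_n\sqrt n .
\end{equation}

\medskip
\noindent\emph{Step 3: projection on the component counts.} Let $\xi_1$ be the orthogonal projection of $\xi\one_\Omega$ in $L^2$ onto the span of $\one_\Omega$ and the variables $N_T\one_\Omega$ with $T$ small. Put $\xi^*=\xi_1-\mathbf E\xi_1$. Since $\mathbf E\xi_1=\mathbf E[\xi\one_\Omega]=-\mathbf E[\xi\one_{\Omega^c}]$, we have $\xi=\xi^*+G'+G''$, where
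\[G'=\xi\one_\Omega-\xi_1,\qquad G''=\xi\one_{\Omega^c}-\mathbf E[\xi\one_{\Omega^c}].\]
Both variables are centered. As $\|G''\|_2=\varepsilon_n$ and $J\delta=O(\sqrt n)$, Lemma \ref{ideal} gives $\|J\delta\langle G''\rangle\|_*\le\varepsilon_n\sqrt n$.

On $\Omega$, the operator $\tau$ is a product of at most $|\eta|$ isometries, each within $C/w$ of $I$. Telescoping twice gives
\[\Big\|\tau-I-\sum_{T\ \mathrm{small}}N_T(\tau_T-I)\Big\|\le C|\eta|^2/w^2\quad\text{on }\Omega.\]
The variable $G'$ vanishes off $\Omega$, and it is orthogonal to the constants and to each $N_T$ with $T$ small. Therefore $\|J\delta\langle G'\rangle\|\le\pl\sqrt n/w^2\to0$. So (\ref{step2}) becomes
\begin{equation}\label{step3}
Z_\rho=Q^J\exp\big(J\delta\langle\xi^*\rangle+X_2+o(1)\big),\qquad \|X_2\|_*\le\varepsilon_n\sqrt n=o(\sqrt J).
\end{equation}

\medskip
\noindent\emph{Step 4: the size of the projection.} Write $\xi_1=Y\one_\Omega$, where $Y=S_\theta-y_0$, $\theta$ is supported on small types and $y_0$ is a constant. Lemma \ref{variance} gives $v\|\theta\|_u^2\le C\Var(Y)\le C\|Y\|_2^2$. Hence
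\[|y_0|\le|\mathbf EY|+|\mathbf ES_\theta|\le\|Y\|_2+Cv\|\theta\|_u\le\pl\|Y\|_2 .\]
Next, $S_\theta^2\le|\eta|\sum_D\theta(D)^2$, where $D$ runs over the small components. Given such a component, the remaining points are dominated by a copy of $\eta$, by (P3). The event $\Omega^c$ is increasing, so
\[\mathbf E[S_\theta^2\one_{\Omega^c}]\le v\|\theta\|_u^2\ \mathbf E\big[(k_0+|\eta|)\one_{\Omega^c}\big]\le\varepsilon_n\|Y\|_2^2 .\]
Consequently $\|Y\one_{\Omega^c}\|_2\le\varepsilon_n\|Y\|_2$, and $\|Y\|_2\le(1+\varepsilon_n)\|\xi_1\|_2$.

By the definitions of $\xi$ and $\gamma$,
\[\mathbf E[\xi Y]=v\mu_u(\theta)\le vu^{-3/2}\gamma(u)\sigma_u(\theta)\le\sqrt v\,u^{-3/2}\gamma(u)\|Y\|_2 .\]
Since $\|\xi_1\|_2^2=\mathbf E[\xi Y]-\mathbf E[\xi Y\one_{\Omega^c}]$, continuity of $\gamma$ yields
\[\|\xi^*\|_2\le\|\xi_1\|_2\le(1+o(1))\sqrt v\,\lambda^{-3/2}\gamma(\lambda).\]
As $Jv\delta^2\to\lambda^3\Delta^2$, this is the first assertion of the proposition. It also shows that $\|\theta\|_u$ and $|y_0|$ are at most $\pl$. Small types have $p_T(u)\ge n^{-o(1)}$ by Lemma \ref{slots}. So $\max_T|\theta(T)|\le n^{o(1)}$, and $\|\xi^*\|_4\le n^{o(1)}$.

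\medskip
\noindent\emph{Step 5: conclusion.} Put $X=J\delta\langle\xi^*\rangle$. Step 4 and Lemma \ref{ideal} give $\|X\|_*=O(\sqrt J)$. By the same lemma, $e^XQ^{J/2}$ is bounded and $(e^{X_2}-I)Q^{J/2}$ tends to zero. Their product is $Q^Je^{X+X_2}-Q^Je^X$. So (\ref{step3}) gives $Z_\rho=Q^Je^X+o(1)$. Finally, $J\delta^2\|\langle\xi^*\rangle\|^2\to0$ by the first bound in Lemma \ref{ideal}, and hence
\[\big(\mathbf E[(1+\delta\xi^*)\tau]\big)^J=Q^J\big(I+\delta\langle\xi^*\rangle\big)^J=Q^Je^{X+o(1)}=Q^Je^X+o(1).\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{envelope}}

(i) A Poisson variable with mean $n+n^{2/3}$ exceeds $n$ with probability tending to one. By discarding nodes, a test for $n$ nodes becomes a test for this Poisson model, with the same limiting errors. In the Poisson model the labels of the nodes are uniformly random given the unlabeled graph. By (P1), with probability tending to one under both hypotheses, no component has more than $R$ points, and then $N$ determines the unlabeled graph. It is therefore enough to consider tests $\varphi_n:\mathcal Z\to[0,1]$ applied to $N$.

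The mass function of $N+\zeta$ is $Z_u\pi$ under the null and $Z_\rho\pi$ under the alternative. Let $\eta_1,\dots,\eta_J$ be independent Poisson processes of intensity $u$ on $\T'$, independent of $\zeta$. Put
\[\widetilde\varphi_n=\varphi_n\Big(\zeta+\sum_{j=1}^JN(\eta_j)\Big),\qquad \Pi_n=\prod_{j=1}^J\big(1+\delta\xi^*(\eta_j)\big).\]
Since $\pi\in\mathcal B$ has norm one, Lemma \ref{band} and Proposition \ref{compare} give
\[\mathbf E_u\varphi_n(N)=\E\widetilde\varphi_n+o(1),\qquad \mathbf E_\rho\varphi_n(N)=\E[\widetilde\varphi_n\Pi_n]+o(1).\]

Any subsequence has a further subsequence on which $J\delta^2\|\xi^*\|_2^2\to b^2$, with $0\le b\le\gamma(\lambda)\Delta$. Since $J\delta^4\|\xi^*\|_4^4\to0$, we have
\[\sum_j\delta\xi^*(\eta_j)\Rightarrow N(0,b^2),\qquad \sum_j\delta^2\xi^*(\eta_j)^2\to b^2,\qquad \max_j|\delta\xi^*(\eta_j)|\to0,\]
the last two in probability. Thus $\Pi_n\Rightarrow e^{bZ-b^2/2}$, with $Z$ standard normal. Also $\E\Pi_n^2=(1+\delta^2\|\xi^*\|_2^2)^J$ is bounded, so $\Pi_n$ is uniformly integrable.

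Put $y=e^{bz_\alpha-b^2/2}$. Since $\widetilde\varphi_n\Pi_n\le y\widetilde\varphi_n+(\Pi_n-y)_+$,
\[\limsup\E[\widetilde\varphi_n\Pi_n]\le y\alpha+\E\big(e^{bZ-b^2/2}-y\big)_+=\Phi(b-z_\alpha)\le\Phi(\gamma(\lambda)\Delta-z_\alpha).\]

(ii) We may work in the Poisson model with mean $n-n^{2/3}$. Fix $k$, and let $T$ be a type with $j\le k$ nodes. By (P3), with $D=\{0,x_2,\dots,x_j\}$,
\[\mathbf E_\rho N_T=\frac1{j!}\int\!\!\int\one[G(D)\cong T]\prod_{y\in D}\rho(x+y)\exp\Big(-\int_{D^+}\rho(x+y)\,dy\Big)\,dx\,dx_2\cdots dx_j .\]
Expand in powers of $\psi$. The linear term integrates to zero in $x$. The quadratic term is a bounded combination of integrals $\int\psi(x+y)\psi(x+y')\,dx$ with $y,y'\in B(0,k)$. By (\ref{psi}), each of these equals $\|\psi\|_2^2+o(\sqrt n)$. Comparison with a constant $\psi$ shows that the coefficients add up to $p_T''(u)/2$. The remainder is $O(\int|\psi|^3)=o(\sqrt n)$. Hence
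\[\frac{\mathbf E_\rho S_{\theta_k}-\mathbf E_uS_{\theta_k}}{L^{m/2}\sigma_\lambda(\theta_k)}=\frac{L^{m/2}\delta\,\mu_u(\theta_k)}{\sigma_\lambda(\theta_k)}+o(1)\to\gamma_k(\lambda)\Delta .\]

Give each point in a component of type $T$ the weight $\theta_k(T)/|T|$, and group the points into cubes of side between one and two. This writes $S_{\theta_k}$ as a sum of $O(n)$ variables with bounded moments and bounded range of dependence. Since $\|\rho-\lambda\|_\infty\to0$, each of the $O(n)$ nonzero covariances differs by a uniform $o(1)$ from its value at intensity $\lambda$. The variance is thus $L^m(\sigma_\lambda^2(\theta_k)+o(1))$. The central limit theorem for dependency graphs \cite[Theorem 2.4]{P03} now gives the limiting power. Taking $f_n\equiv1$ gives the level.

The sequence $f_n$ was arbitrary. So for each $k$, the power differs from $\Phi(\gamma_k(\lambda)\sqrt n\|f-1\|_2^2-z_\alpha)$ by $o(1)$, uniformly over $f\in\mathcal H(s,M)$ with $\sqrt n\|f-1\|_2^2\le k$. Let $k_n\to\infty$ so slowly that this error still tends to zero. Since $\gamma_{k_n}(\lambda)\to\gamma(\lambda)$, the last claim follows. \qed

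\subsection{Proof of Theorem \ref{path}}

\begin{Lemma}\label{good}
Let $\eta$ be a Poisson process on $\R^m$ with constant intensity above $\lambda_c$, and join points at distance at most one. There is $c_1>0$ with the following property. For each $\epsilon>0$ there is $c_0\in(0,1)$ such that, for large $K$ and every cube $B$ with side in $[c_0K/2,c_0K]$, the following holds with probability at least $1-\epsilon$. A fraction at least $c_1$ of the pairs $(x,y)\in B\times B$ are joined by a path of at most $K$ edges whose interior points lie in $\eta$.
\end{Lemma}

\begin{proof}
Let $\tilde x$ be the point of the infinite component nearest to $x$, with ties broken lexicographically. Let $\mathsf d(x,y)$ be the graph distance between $\tilde x$ and $\tilde y$.

Suppose that the event in (P2) holds at all scales $t,2t,4t,\dots$, where $t$ is large. The large components of these boxes are then nested, so the infinite component meets $[-t,t]^m$. For $x\in[-1,1]^m$, the point $\tilde x$ lies in $[-t-2,t+2]^m$ and is connected to infinity. It therefore belongs to the large component of $[-4t,4t]^m$. A shortest path inside this box has at most two points in any unit cube. Hence $\mathsf d(x,y)\le Ct^m$ for all $x,y\in[-1,1]^m$, with probability at least $1-Ce^{-ct}$. By stationarity and the triangle inequality,
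\[\E\,\mathsf d(x,y)\le C(1+\|x-y\|_\infty)\qquad(x,y\in\R^m).\]
So the expected fraction of pairs in $B\times B$ with $\mathsf d(x,y)>K-2$ is at most $Cc_0+o(1)$.

Let $p_\infty>0$ be the probability that $\|\tilde0\|_\infty\le1$. By the mean ergodic theorem, the fraction of $x\in B$ with $\|x-\tilde x\|_\infty\le1$ tends to $p_\infty$ in probability. Two such points with $\mathsf d(x,y)\le K-2$ are joined as required. Markov's inequality proves the lemma, with $c_1=p_\infty^2/2$ and $c_0$ small.
\end{proof}

We return to the unit torus. The sizes of $V_0,V_1,V_2$ add up to at most $n$ with probability tending to one. So we may treat the three sets as independent Poisson processes. Let $K\in\{1,K_n\}$ and $h=Kr_n$. Under the assumptions of the theorem, $K_n\to\infty$, $h\to0$ and $d_n\ge c$.

\medskip
\noindent\emph{Mean and variance.} Condition on the positions of the nodes in $V_0$. Then $W_{ij}=W(X_i,X_j)$ for a symmetric kernel $W$ with values in $\{0,1\}$ that vanishes when $d(x,y)>h$. We have $U_K=\iint W\,d\mathcal M_1\,d\mathcal M_2$, where
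\[\mathcal M_a=\sum_{i\in V_a}\Big(\frac{D_i}{d_n}-1\Big)\delta_{X_i},\qquad a=1,2,\]
are independent signed measures. Let $\bar f(x)$ be the average of $f$ over $B(x,r_n)$, and put $g=f(\bar f-1)$. By the Mecke formula, $\mathcal M_a$ has mean measure $\beta ng(x)\,dx$.

For a bounded function $F$, adding a node at $x$ changes $\int F\,d\mathcal M_a$ by
\[F(x)\Big(\frac{D_x}{d_n}-1\Big)+\frac1{d_n}\sum_{i\in V_a:\ d(X_i,x)\le r_n}F(X_i),\]
where $D_x$ is the number of terms in the sum. The second moment of this change is at most $CF(x)^2$ plus $C$ times the average of $F^2$ over $B(x,r_n)$. The Poincar\'e inequality \cite[Theorem 18.7]{LP17} gives $\Var\int F\,d\mathcal M_a\le Cn\|F\|_2^2$.

Split each $\mathcal M_a$ into its mean and its centered part, and apply this bound once or twice. Since $\iint W^2\le(2h)^m$ and $\|\int W(\cdot,y)g(y)\,dy\|_2\le(2h)^m\|g\|_2$, we get
\begin{equation}\label{mv}
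\begin{split}
\E_f[U_K\mid V_0]&=\beta^2n^2\iint W(x,y)g(x)g(y)\,dx\,dy,\\
\Var_f(U_K\mid V_0)&\le Cn^2h^m+Cn^3h^{2m}\|g\|_2^2 .
\end{split}
\end{equation}
Under $H_0$ we have $g=0$. By Chebyshev's inequality, a large $C_0$ makes the level of each of the two tests at most $\alpha/2$.

\medskip
\noindent\emph{Size of the signal.} Assume that
\begin{equation}\label{sep}
\|f-1\|_2\ge C_1\max\{h^s,n^{-1/2}h^{-m/4}\}.
\end{equation}
We claim that $\|f(f-1)\|_2\ge c\|f-1\|_2$ on $\mathcal H(s,M)$. This is clear if $f\ge1/2$ everywhere. Otherwise $\|f-1\|_2\ge c$ by Lemma \ref{osc}, and $\|f(f-1)\|_2\ge\int f(f-1)=\|f-1\|_2^2$.

Also $|g-f(f-1)|\le C\osc_h f$. Apply Lemma \ref{osc} to $f-1$, first choosing $b$ large and then $C_1$ large. This gives $\|g\|_2\ge c\|f-1\|_2$. The functions $g$ are bounded in $C^s$. So the same lemma makes $\|\osc_hg\|_2/\|g\|_2$ as small as we wish, once $C_1$ is large.

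\medskip
\noindent\emph{Good cubes.} Tile $\T$ by congruent cubes $B$ with side in $[c_0h/2,c_0h]$. Call $B$ good if $\iint_{B\times B}W\ge c_1\vol(B)^2$, and let $\mathcal U$ be the union of the good cubes. For $K=1$, take $c_0=c_1=1$. Then every cube is good.

For $K=K_n$, we need only treat densities that violate (\ref{sep}) with $h=r_n$, because the test of length one detects the others. These densities tend to one uniformly, by Lemma \ref{osc}. Since $(1-3\beta)\lambda>\lambda_c$, the process $V_0$ dilated by $1/r_n$ then contains a homogeneous Poisson process of fixed intensity above $\lambda_c$. The paths in Lemma \ref{good} stay in a region of diameter $O(h)=o(1)$ before dilation, so the lemma applies on the torus. We choose $c_0$ so that each cube is good with probability at least $1-\alpha/8$.

In both cases, Markov's inequality shows that $\int_{\mathcal U}g^2\ge\frac12\|g\|_2^2$ with probability at least $1-\alpha/4$.

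\medskip
\noindent\emph{Power.} For $x\in B$ we have $\min_Bg^2\ge\frac12g(x)^2-\osc_hg(x)^2$. On the event just described,
\begin{align*}
\iint W(x,y)g(x)g(y)&\ge\iint W(x,y)g(x)^2-(2h)^m\|g\|_2\|\osc_hg\|_2\\
&\ge c_1\vol(B)\Big(\tfrac14\|g\|_2^2-\|\osc_hg\|_2^2\Big)-(2h)^m\|g\|_2\|\osc_hg\|_2\\
&\ge ch^m\|g\|_2^2
\end{align*}
for all large $C_1$, with $c$ independent of $C_1$. The conditional mean in (\ref{mv}) is thus at least $cn^2h^m\|g\|_2^2$. By (\ref{sep}),
\[n\|g\|_2^2\ge nh^{m/2}\|g\|_2^2\ge cC_1^2 .\]
So for large $C_1$, the conditional mean exceeds both the threshold $C_0nh^{m/2}$ and the conditional standard deviation by as large a factor as we wish. Chebyshev's inequality gives power at least $1-\alpha$.

With $K=1$ this proves (i). With $K=K_n$, both terms in the maximum in (\ref{sep}) have order $n^{-2s/(4s+m)}$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{main}}

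(i) The densities $f_n(x)=1+\sqrt2\,tn^{-1/4}\cos(2\pi x_1)$ lie in $\mathcal H(s,M)$ for large $n$, and they have $\Delta=t^2$. By Theorem \ref{envelope}(i),
\[\liminf\mathcal R_n(tn^{-1/4})\ge\inf_{0<\alpha<1}\big\{\alpha+\Phi(z_\alpha-\gamma(\lambda)t^2)\big\}=2\Phi(-\gamma(\lambda)t^2/2).\]

For the upper bound, fix $\epsilon>0$. By Theorem \ref{path}(i), there is a path test with both errors at most $\epsilon$ when $\|f-1\|_2\ge Cn^{-1/4}$. Take also the component test of order $k_n$ with $z_\alpha=\gamma(\lambda)t^2/2$. By Theorem \ref{envelope}(ii), applied along subsequences, both of its errors are at most $\Phi(-\gamma(\lambda)t^2/2)+o(1)$, uniformly for $tn^{-1/4}\le\|f-1\|_2\le Cn^{-1/4}$. Reject when either test does. The risk is at most $2\Phi(-\gamma(\lambda)t^2/2)+2\epsilon+o(1)$, and $\epsilon$ is arbitrary.

(ii) The second limit follows from Theorem \ref{path}(ii). The first holds even if the positions are observed, by Ingster's argument \cite{I87,APS18}, which we recall. Let $h=1/\lfloor n^{2/(4s+m)}\rfloor$. Take a smooth function $\chi$ supported in $(0,1)^m$ with $\int\chi=0$ and $\int\chi^2=1$. With independent uniform signs $e_j$, put
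\[f(x)=1+th^s\sum_{j\in\{0,\dots,1/h-1\}^m}e_j\,\chi(x/h-j).\]
For small $t$ these densities lie in $\mathcal H(s,M)$, and $\|f-1\|_2=th^s\ge tn^{-2s/(4s+m)}$. The likelihood ratio of their mixture has second moment
\[\E\Big(1+t^2h^{2s+m}\sum_je_je_j'\Big)^n\le\exp\big(t^4n^2h^{4s+m}/2\big)\to e^{t^4/2},\]
where $(e_j')$ is an independent copy of $(e_j)$. The lower limit of the risk is therefore at least $1-\frac12(e^{t^4/2}-1)^{1/2}$, which tends to one as $t\to0$. \qed

\subsection{Proof of Proposition \ref{local}}

Let $S_k(x_1,\dots,x_k)$ be the null expectation of the $k$-fold difference of $S$ under the addition of nodes at $x_1,\dots,x_k$. The corresponding kernel of the likelihood ratio $\prod_if(X_i)$ is $(f-1)^{\otimes k}$. The Fock space representation \cite[Theorem 18.6]{LP17} gives
\[\E_fS-\E_0S=\sum_{k\ge1}\frac{n^k}{k!}\int S_k\,(f-1)^{\otimes k},\qquad \Var_0(S)=\sum_{k\ge1}\frac{n^k}{k!}\int S_k^2 .\]
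By translation invariance $S_1$ is constant, so the first term of the first sum vanishes. The kernel $S_k$ only counts subgraphs that contain all $k$ added nodes. It therefore vanishes unless all of them are within distance $Kr_n$ of $x_1$.

Put $x=n\|f-1\|_\infty^2$ and $y=\min\{1,(2Kr_n)^m\}$. By Cauchy--Schwarz,
\[(\E_fS-\E_0S)^2\le\Var_0(S)\sum_{k\ge2}\frac{x^ky^{k-1}}{k!}\le x^2ye^{xy}\,\Var_0(S).\]
Finally, $(xy)^2\le x^2y\le CnK^m\|f-1\|_\infty^4\le C$. \qed

\end{document}
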